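# ON THE SPLITTING AND STABILITY OF DEGENERATE KKT SETS UNDER THE CONSTANT POSITIVE LINEAR DEPENDENCE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be a compact connected component of the set of Karush–Kuhn–Tucker (KKT) points of a nonlinear program with $C^2$ subanalytic data. We assume the constant positive linear dependence condition (CPLD) on $Z$, but no second-order or strict complementarity condition, and $Z$ need not be a point. We determine exactly how many nondegenerate KKT points of each index $Z$ can split into under $C^1$-small perturbations of the objective, when free auxiliary variables with a quadratic cost may be appended. The possible counts are the numbers of cells with which a feasible neighborhood of $Z$ can be built, up to simple homotopy, from the nearby feasible points of lower objective value. Necessity also holds without auxiliary variables. Under the Mangasarian–Fromovitz constraint qualification it holds for perturbations of the constraints too. We deduce a characterization of the closed subsets of $Z$ that are stable for every number of auxiliary variables. Finally, we construct a quadratic program with a KKT set whose stability is invisible to homology and is forced by Whitehead torsion.

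**Key words.** constrained optimization, KKT point, constraint qualification, stability, bifurcation, simple homotopy

**AMS subject classifications.** 90C30, 90C31, 58E05, 57Q10

## 1. Introduction.

We study the nonlinear program

$$\min\{f(x)\mid x\in X\},\qquad X=\{x\in\Re^n\mid g(x)\le 0,\ h(x)=0\},\tag{1.1}$$

with $f:\Re^n\to\Re$, $g:\Re^n\to\Re^m$, and $h:\Re^n\to\Re^p$. We assume throughout that these functions are *tame*, meaning twice continuously differentiable and subanalytic. Polynomials and real analytic functions are tame. For $x\in X$ with active index set $I(x)$, put

$$C(x)=\Big\{\sum_{j\in I(x)}u_j\nabla g_j(x)+\sum_{j=1}^p v_j\nabla h_j(x)\ \Big|\ u\ge0,\ v\in\Re^p\Big\}.$$

Then $x$ is a *KKT point* if $-\nabla f(x)\in C(x)$.

A subfamily of these gradients is *positive-linearly dependent* if some nontrivial combination of it with $u\ge0$ vanishes. The Mangasarian–Fromovitz constraint qualification (MFCQ) excludes such subfamilies. The CPLD of Qi and Wei [23] asks only that each of them remain linearly dependent near $x$. It also follows from the constant rank constraint qualification (CRCQ), so it covers all linear constraints.

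Qi and Wei asked when a KKT point is stable under perturbations. They proved that the CPLD and a strong second-order condition make a KKT point isolated. For stability they relied on the theorem of Kojima [15], and they asked what happens when its MFCQ is replaced by the CRCQ. Kojima's theorem, Robinson's [24], and their successors such as [2] concern the case in which one KKT point remains one KKT point. In a degenerate problem it may instead vanish or split, and it may lie in a continuum of KKT points. Which outcomes are possible?

The known general results give restrictions. A nonzero degree prevents vanishing [10, 15]. Morse theory gives lower bounds for the number of KKT points [12] and for the number of critical points near a degenerate critical set [16]. We prove a restriction together with its converse. To do so we consider the programs

$$\min\{f(x)+\tfrac12\|z\|^2+\bar f(x,z)\mid x\in X,\ z\in\Re^k\}.\tag{1.2}$$

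For $\bar f=0$ their KKT points are those of (1.1), with $z=0$. For $k=0$ they are ordinary perturbations of the objective. Without the MFCQ we keep the constraints fixed, because a perturbation of $x\le0,\ -x\le0$ can already be infeasible.

Let $Z$ be a compact component of the KKT set on which the CPLD holds. In section 2 we describe the geometry of (1.1) near $Z$. In section 3 we attach to $Z$ a pair $(N,D)$, where $N$ is a feasible neighborhood of $Z$ and $D$ consists of the points of $N$ that improve the objective by a small fixed amount. Our main result, Theorem 5.4, is proved in sections 4 and 5:

*For some $k$, arbitrarily $C^1$-small tame perturbations $\bar f$ split $Z$ into nondegenerate KKT points, exactly $c_j$ of them of index $j$, if and only if $N$ is obtained from $D$, up to simple homotopy, by attaching $c_j$ cells of dimension $j$ for each $j$.*

Necessity holds for every $k\ge0$ and, under the MFCQ, for perturbed constraints as well. For sufficiency, polynomial perturbations and any $k\ge\max\{6,n+3,2q+3\}$ suffice, where $q$ bounds the indices. We claim no converse for $k=0$, or for the $C^2$ norm used by Kojima. In section 6 we derive a stability criterion and explicit counts. We also show that every finite simplicial pair with connected total space arises from a quadratic program.

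The closest earlier work concerns unconstrained functions. King [13] studied the number of critical points in Morse approximations of an isolated critical point, and Dancer [8] studied its homotopy index. Vassiliev [26, Problem 6B] asks whether the homological bound is attained by morsifications of a real singularity; that is a narrower class of perturbations than ours. For fixed points, where the index alone decides stability, see O'Neill [21].

The topology we use is classical. The passage from cells to handles is due to Smale [25], Mazur [17], and Wall [27], and Cornea [6] uses extra dimensions for a related purpose. Our contribution is to identify the invariant of an arbitrarily degenerate constrained KKT set, including its torsion, and to realize all its cell structures by small perturbations of the objective.

We write $\|\cdot\|$ for the Euclidean norm and $\|\phi\|_\Omega=\max_\Omega(|\phi|+\|\nabla\phi\|)$. The sphere $S^{-1}$ is empty, and the empty set is not contractible.

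## 2. KKT sets under the CPLD.

We work within compact subanalytic sets, where the following facts are available [7, 9].

* A subanalytic set has finitely many components. Each is subanalytic and is connected by piecewise $C^1$ subanalytic paths. The curve selection lemma holds.
* A subanalytic function on an open set is $C^2$ on an open dense subset. A closed subanalytic set is the zero set of a nonnegative $C^1$ subanalytic function.
* (Hardt's theorem.) A continuous subanalytic map is a product over each piece of a finite subanalytic partition of its target, compatibly with finitely many given subanalytic subsets.
* A continuous subanalytic function on a compact set is affine on the simplices of some triangulation, which can be chosen compatible with finitely many given subanalytic subsets.

PROPOSITION 2.1. *Suppose that the CPLD holds on a compact set $Z\subset X$. There are a compact subanalytic neighborhood $U$ of $Z$ and $\kappa>0$ with the following properties.*

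(i) *The CPLD holds on $X\cap U$. A point of $U$ that locally minimizes a $C^1$ function over $X$ is a KKT point for that function.*

(ii) *The graph of $C(\cdot)$ over $X\cap U$ is closed.*

(iii) *$\xi^T(x'-x)\le\kappa\|\xi\|\,\|x'-x\|^2$ for $x,x'\in X\cap U$ and $\xi\in C(x)$.*

*Proof.* A subfamily that is positive-linearly dependent at points arbitrarily close to $\bar x\in Z$ is so at $\bar x$. It is then linearly dependent throughout a neighborhood of $\bar x$. There are finitely many subfamilies, so the CPLD holds near $Z$. It is a constraint qualification by [1]. This proves (i).

We next use the argument of [23, Theorem 2.7]. Every $\xi\in C(x)$ has a representation by linearly independent gradients. We claim that, for $x$ near $Z$, its coefficients are bounded by a constant times $\|\xi\|$. Otherwise there are points $x^i\to\bar x\in Z$, a fixed subfamily that is independent at every $x^i$, and unit coefficient vectors with $u\ge0$ whose combinations tend to zero. The subfamily is then positive-linearly dependent at $\bar x$, contrary to the CPLD.

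This bound gives (ii). For (iii), combine it with the Taylor estimates $\nabla g_j(x)^T(x'-x)\le O(\|x'-x\|^2)$ for $j\in I(x)$ and $|\nabla h_j(x)^T(x'-x)|=O(\|x'-x\|^2)$. □

By (ii), if a compact subset of $U$ contains no KKT point for some $C^1$ objective, it contains none for objectives with uniformly close gradients. We will use this repeatedly.

For $\gamma>0$ define

$$\Phi(x,y)=f(x)+\frac\gamma2\|x-y\|^2,\qquad e(y)=\min_{x\in X\cap U}\Phi(x,y).$$

The next proposition is a form of the theory of Moreau envelopes in [22].

PROPOSITION 2.2. *Suppose in addition that $Z$ consists of KKT points. For every large $\gamma$ there is an open neighborhood $Y\subset U$ of $Z$ on which the minimizer $P(y)$ is unique, continuous, and monotone, with $P(y)=y$ on $Z$. It is the only KKT point of $\Phi(\cdot,y)$ in $X\cap U$ within distance $1/(8\kappa)$ of $y$, and*

$$\Phi(x,y)\ge e(y)+\frac\gamma4\|x-P(y)\|^2\quad\text{for }x\in X\cap U.\tag{2.1}$$

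*On $Y$ the function $e$ is $C^1$ and subanalytic, and $\nabla e(y)=\gamma(y-P(y))$. Its critical points in $Y$ are the KKT points of (1.1) in $Y$.*

*Proof.* Let $M$ bound the first two derivatives of $f$ on the convex hull of $U$. Let $x\in X\cap U$ be a KKT point of $\Phi(\cdot,y)$ with $\|x-y\|\le1/(8\kappa)$. Apply Proposition 2.1(iii) to $\xi=-\nabla_x\Phi(x,y)$. For $x'\in X\cap U$ and large $\gamma$,

$$\Phi(x',y)-\Phi(x,y)\ge\Big(\frac{\gamma-M}2-\kappa M-\frac\gamma8\Big)\|x'-x\|^2\ge\frac\gamma4\|x'-x\|^2.$$

For $y\in Z$ this applies to $x=y$. By compactness, for $y$ near $Z$ every minimizer is near $y$ and interior to $U$. It is therefore a KKT point, and the estimate applies to it. This gives uniqueness, continuity, and (2.1).

Adding the minimality inequalities for two values of $y$ gives monotonicity. Danskin's theorem gives $\nabla e$. Finally, $P(y)=y$ exactly when $y$ is a KKT point of (1.1). □

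PROPOSITION 2.3. *Let $Z$ be a compact component of the KKT set, and let the CPLD hold on $Z$. Then $Z$ is subanalytic, $f$ is constant on $Z$, and $U$ can be chosen to contain no other KKT point.*

*Proof.* The KKT points in $U$ form a compact subanalytic set, and $Z$ is one of its finitely many components. This proves the first and last assertions. Join two points of $Z$ by a subanalytic path in $Z$. Apart from finitely many points, the path consists of $C^1$ pieces with constant active set. On each piece its velocity is orthogonal to $C(x)$, and hence to $\nabla f$. □

From now on $Z$ and $U$ are as in Proposition 2.3, and we normalize $f$ to vanish on $Z$.

## 3. The descent pair.

We first recall some simple homotopy theory [5, 18]. A homotopy equivalence $\psi:A\to B$ of finite complexes has a *Whitehead torsion* $\tau(\psi)$. It lies in an abelian group determined by the fundamental groups of the components of $B$, and this group is zero when they are trivial. The equivalence is *simple* if $\tau(\psi)=0$. Equivalently, it is homotopic to a sequence of elementary expansions and collapses.

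Torsion is additive under composition and under gluing (the sum theorem). Changing an attaching map by a homotopy preserves the simple homotopy type. We also use *Chapman's theorem* [4]: a continuous surjection between compact polyhedra is a simple equivalence if its fibers are homeomorphic to contractible polyhedra. In particular, torsion does not depend on triangulations.

DEFINITION 3.1. *Let $(A,B)$ be a pair of compact polyhedra. A vector $c=(c_0,\dots,c_q)$ of nonnegative integers is a* cell vector *of $(A,B)$ if there are a complex $\Gamma$, obtained from $B$ by attaching $c_j$ cells of dimension $j$ for each $j$, and a simple equivalence $\Gamma\to A$ that is the identity on $B$.*

Call a map $\psi:(A,B)\to(A',B')$ an *equivalence of pairs* if $\psi$ and $\psi|_B$ are homotopy equivalences and $\tau(\psi)$ is the image of $\tau(\psi|_B)$. This holds when both maps are simple. By the sum theorem, it also holds for an inclusion such that $A\cap B'=B$, the inclusion $B\subset B'$ is a homotopy equivalence, and $A\cup B'\subset A'$ is simple.

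Equivalent pairs have the same cell vectors. Indeed, attach the cells of $\Gamma$ to $B'$ by means of $\psi$, obtaining $\Gamma'$. The map $\Gamma\to\Gamma'$ has the torsion induced by $\psi|_B$, so $\Gamma'\to A'$ is simple. For the other direction use a homotopy inverse of $\psi$, which is again an equivalence of pairs.

Let $F$ be a continuous subanalytic function on a compact subanalytic set $A$. The *descent set* at $x\in A$ is

$$\{x'\in A\mid \|x'-x\|<\delta,\ F(x')<F(x)\},$$

with $\delta$ small. By Hardt's theorem, the inclusions among these sets are homotopy equivalences.

Suppose that two nested families of sets both have this property, and that each member of either family contains a member of the other. Then the inclusions between the families are homotopy equivalences as well. We call this *interlacing*. It allows us to compute descent sets with product or simplicial neighborhoods.

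PROPOSITION 3.2. *If $F$ is tame, the CPLD holds at $x\in X$, and $x$ is not a KKT point for $F$, then the descent set of $F$ on $X$ at $x$ is contractible.*

*Proof.* Proposition 2.2, applied to the zero objective and the set $\{x\}$, gives a continuous projection $\pi$ onto $X$ near $x$. For $x'\in X$ near $x$ and small $t\ge0$, put

$$\eta(x',t)=\pi(x'-t\nabla F(x'))=x'+d.$$

For $t>0$, minimality gives

$$\nabla F(x')^Td\le-\frac{\|d\|^2}{2t},\qquad -\frac dt-\nabla F(x')\in C(x'+d).$$

The first relation implies $\|d\|=O(t)$. By the second and Proposition 2.1(ii), $\|d\|/t$ is bounded away from zero, since $x$ is not a KKT point. Hence $F(\eta(x',t))\le F(x')-\beta t$ for some $\beta>0$.

For suitable constants $M,M'$, the map $\eta(\cdot,M\delta)$ therefore sends the whole $\delta$-neighborhood of $x$ in $X$ into the descent set of radius $M'\delta$. That neighborhood is contractible for small $\delta$, being a cone. Using $\eta$ as a homotopy, we see that the inclusion between the descent sets of radii $\delta$ and $M'\delta$ is null-homotopic. It is also a homotopy equivalence, and its target is nonempty. □

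The next proposition uses the descending links of piecewise linear Morse theory, as in [3]. Write $A_t=\{x\in A\mid F(x)\le t\}$.

PROPOSITION 3.3. *Let $A'\subset A$ be compact and subanalytic, possibly empty, and let $a<b$. Consider the points with $a<F\le b$ that are not interior to $A'$ relative to $A$. Suppose that their descent sets in $A$ are contractible, and likewise in $A'$ for the points of $A'$, apart from finitely many exceptions outside $A'$. Suppose that each exception has a descent set homotopy equivalent to a sphere $S^{j-1}$, and let $c_j$ count those with a given $j$. Then $c$ is a cell vector of $(A_b,A_a\cup A'_b)$.*

*Proof.* Triangulate so that $F$ is affine on simplices, $A'$, $A_a$, and $A_b$ are subcomplexes, and the exceptions are vertices. Call a simplex $\sigma$ flat if $F$ is constant on it. Let $L(\sigma)$ be the part of its link spanned by the vertices of lower value. Define $L'(\sigma)$ in the same way within $A'$.

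The descent set at an interior point of $\sigma$ is homotopy equivalent to $L(\sigma)$. To see this, retract radially to the boundary of the star, and then decrease to zero the barycentric weights of the vertices that are not lower.

Start from $A_a\cup A'_b$. Order the flat simplices with values in $(a,b]$ first by value and then by dimension, and add the joins $\sigma*L(\sigma)$ in this order. This builds $A_b$. Each join is contractible. It meets the previous complex in $\partial\sigma*L(\sigma)$ if $\sigma\not\subset A'$, and in

$$(\partial\sigma*L(\sigma))\cup(\sigma*L'(\sigma))$$

if $\sigma\subset A'$.

If an interior point of $\sigma$ is interior to $A'$, nothing is added. In the other nonexceptional cases the intersection is contractible. For the displayed union this holds because its two parts and their intersection $\partial\sigma*L'(\sigma)$ are contractible. An equivalence between contractible complexes is simple, so the sum theorem shows that the step is a simple equivalence.

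At an exception we attach the cone on a complex $L\simeq S^{j-1}$. Attaching a $j$-cell to $L$ along a homotopy equivalence also gives a contractible complex, which is simply equivalent to the cone relative to $L$. Thus this step amounts to attaching one $j$-cell. □

We now define our invariant, in enough generality to apply it to $e$ as well. Let $F$ be continuous and subanalytic on a compact subanalytic set $T$, and let it vanish on a compact subanalytic set $Z'$. Assume that all points of $T\setminus Z'$ near $Z'$ have contractible descent sets. A *gauge* is a continuous subanalytic function $r\ge0$ on $T$ with $\{r=0,\ F\le0\}=Z'$.

DEFINITION 3.4. *The* descent pair *of $Z'$ is*

$$(N,D)=(\{r\le\rho,\ F\le\epsilon\},\ \{r\le\rho,\ F\le-\epsilon\}),$$

*where $\rho>0$ is sufficiently small and then $\epsilon>0$ is sufficiently small. For the KKT set $Z$ we take $T=X\cap U$, $F=f$, and, unless stated otherwise, $r=\operatorname{dist}(\cdot,Z)$.*

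By compactness, the sets $N$ are arbitrarily small neighborhoods of $Z'$ in $T$.

PROPOSITION 3.5. (i) *Every point of $N\setminus Z'$ with $F\ge-\epsilon$ has a contractible descent set in $N$.*

(ii) *The inclusion $Z'\subset N$ is a simple equivalence.*

(iii) *Up to equivalence, $(N,D)$ does not depend on $r$, $\rho$, or $\epsilon$.*

*Proof.* (i) Only points with $r=\rho$ need attention. Suppose first that $F=0$ there. Trivialize $r$ over a small interval $(0,\rho_0)$, compatibly with $\{F<0\}$. The descent sets in $T$ and in $N$ are products of the same set with an open and a half-open interval, respectively. The former is contractible, so the latter is too.

Next apply Hardt's theorem to $(r,F)$. The map is locally a product outside a subanalytic subset of the plane of dimension at most one. For small $\rho$ this subset meets $\{\rho\}\times\Re$ in finitely many points. Hence the map is a product near $(\rho,t)$ whenever $0<|t|\le\epsilon$. The descent set in $N$ is then the product of a contractible neighborhood in the fiber with a rectangle.

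(ii) By (i) and Proposition 3.3, the inclusion $\{r\le\rho,\ F\le0\}\subset N$ is simple. Triangulate $r$ on $\{F\le0\}$. For small $\rho$ the smaller set is a regular neighborhood of $Z'$, so it collapses to $Z'$.

(iii) Decreasing $\epsilon$ changes both $N$ and $D$ by simple inclusions, again by (i) and Proposition 3.3. It remains to compare $(N,D)$ with a pair $(N',D')$ defined by a gauge $r'$, a much smaller $\rho'$, and the same small $\epsilon$. We have $N'\subset N$ and $N'\cap D=D'$. By (i) and Proposition 3.3, $N'\cup D\subset N$ is simple.

Hardt's theorem for $F$ shows that $D$ is a deformation retract of $\{r\le\rho,\ F<0\}$. Hardt's theorem for $r$ shows that the inclusions among these last sets are homotopy equivalences. The same statements hold for $r'$. Interlacing now shows that $D'\subset D$ is a homotopy equivalence. □

PROPOSITION 3.6. *The descent pair of $Z$ is equivalent to that of $Z\times\{0\}$ in (1.2) with $\bar f=0$. For every $l\ge0$, it is also equivalent to that of $Z\times\{0\}$ for the unconstrained function*

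$$E(y,w)=e(y)+\tfrac12\|w\|^2,\qquad w\in\Re^l.$$

*Proof.* In (1.2), use the gauge $\operatorname{dist}(x,Z)$. Projection to $x$ maps the two sets of the descent pair onto $N$ and $D$, and its fibers are closed balls. Chapman's theorem gives the first assertion.

For the second, take $k=n+l$ and make the linear change of variables

$$z=(\sqrt\gamma\,(y-x),\,w).\tag{3.1}$$

The objective becomes $\Phi(x,y)+\frac12\|w\|^2$. By (2.1), the distance from $(y,w)$ to $Z\times\{0\}$ is another gauge. With this gauge, projection to $(y,w)$ maps the descent pair onto that of $E$.

The fibers are nonempty sublevel sets of $\Phi(\cdot,y)$ on $X\cap U$. By (2.1) they lie close to $P(y)$, so $P(y)$ is their only KKT point. Its descent set is empty. Propositions 3.2 and 3.3 show that each fiber is equivalent to a single $0$-cell, hence contractible. Chapman's theorem and Proposition 3.5(iii) finish the proof. □

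## 4. A necessary condition for splitting.

Since multipliers need not be unique, we define nondegeneracy without them.

DEFINITION 4.1. *A KKT point $\bar x$ satisfying the CPLD is* nondegenerate *if, for all small $a\in\Re^n$, the objective $f(x)-a^Tx$ has exactly one KKT point $x(a)$ in a fixed neighborhood of $\bar x$, and $x(\cdot)$ is $C^1$. Its* index *is the number of negative eigenvalues of the Jacobian $S$ of $x(\cdot)$ at $0$.*

The next proof shows that $S$ is symmetric. The definition extends the usual one [12, 15]. If the active gradients are independent, strict complementarity holds, and the reduced Hessian of the Lagrangian $L$ is nonsingular, then $S=B(B^T\nabla^2_{xx}L\,B)^{-1}B^T$, where the columns of $B$ are a basis of the tangent space. A nondegenerate point is strongly stable under $C^2$-small perturbations $\bar f$ of the objective, because the nearby KKT points are the fixed points of the contraction $x'\mapsto x(-\nabla\bar f(x'))$.

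PROPOSITION 4.2. *The descent set at a nondegenerate KKT point of index $j$ is homotopy equivalent to $S^{j-1}$.*

*Proof.* Take $Z=\{\bar x\}$. For $y$ near $\bar x$ put $a=\nabla e(y)$. The optimality condition for $P(y)$ says that $P(y)=x(a)$. Hence $y=x(a)+a/\gamma$.

For large $\gamma$ the matrix $S+I/\gamma$ is invertible. Thus $e$ is $C^2$ near $\bar x$, with Hessian $(S+I/\gamma)^{-1}$ there. It follows that $S$ is symmetric, and that for large $\gamma$ this Hessian has $j$ negative eigenvalues. The descent set of $e$ is therefore homotopy equivalent to $S^{j-1}$. For a single point, $D$ has the homotopy type of the descent set, so Proposition 3.6 gives the result. □

Fix a small $\delta>0$ and let

$$\Omega_k=\{(x,z)\in\Re^n\times\Re^k\mid\operatorname{dist}(x,Z)\le\delta,\ \|z\|\le\delta\}\subset U\times\Re^k.$$

If the MFCQ holds on $Z$, choose $\delta$ so that it holds at all feasible points of $\Omega_k$. The *index vector* of a finite set of nondegenerate KKT points lists the number $c_j$ of points of each index $j$.

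THEOREM 4.3. *Let $Z$ be a compact component of the KKT set of a tame program, with the CPLD holding on $Z$. For every $k\ge0$ there is $\alpha>0$ with the following property. If $\bar f$ is tame, $\|\bar f\|_{\Omega_k}\le\alpha$, and all KKT points of (1.2) in $\Omega_k$ are nondegenerate, then their index vector is a cell vector of $(N,D)$.*

*If the MFCQ holds on $Z$, the same is true when the constraint functions also receive tame perturbations of norm at most $\alpha$.*

*Proof.* The unperturbed program (1.2) satisfies the same hypotheses as (1.1). By Proposition 3.6 we may therefore assume $k=0$. Choose $(N,D)$ with $\rho<\delta$. Let $\chi$ be a tame cutoff that equals one near $Z$ and is supported in $\{r<\rho,\ |f|<\epsilon/2\}$. Put $F=f+\chi\bar f$.

For small $\alpha$, the KKT points in $\Omega_0$ for both $F$ and $f+\bar f$ lie in the interior of $\{\chi=1\}$, so the two sets agree. This set is compact and discrete, hence finite. Moreover, replacing $f$ by $F$ changes neither $N$ nor $D$.

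Consider a point of $N$ with $F>-\epsilon$. Outside the support of $\chi$, its descent set is contractible by Proposition 3.5(i). Within the support, its descent set is given by Proposition 3.2 or 4.2. Proposition 3.3 proves the first assertion.

Now assume the MFCQ, and consider the data

$$(f,g,h)+s\chi\cdot(\bar f,\bar g,\bar h),\qquad0\le s\le1.$$

Positive-linear independence persists under small changes of the gradients and keeps the multipliers bounded. Hence, for small $\alpha$, these programs and the program without the cutoff satisfy the MFCQ at their feasible points in $\Omega_0$, and their KKT points there lie in the interior of $\{\chi=1\}$.

Define $N^s$ by the same inequalities as $N$, using the data at $s$. The corresponding lower set is always $D$. The preceding argument shows that the index vector is a cell vector of $(N^1,D)$.

Let $T=\{(x,s)\mid 0\le s\le 1,\ x\in N^s\}$. Away from the support of $\chi$, this set is locally $N\times[0,1]$. Over the support it is locally the feasible set of a tame system satisfying the MFCQ in $x$ alone, restricted to $0\le s\le1$. Neither $s$ nor $-s$ has a KKT point for that system.

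Thus the descent sets of $s$ on $T$ are contractible where $s>0$, and those of $-s$ are contractible where $s<1$. By Proposition 3.3, both $N^0\subset T$ and $N^1\subset T$ are simple. So $(N,D)$ and $(N^1,D)$ are both equivalent to $(T,D\times[0,1])$. □

## 5. Sufficiency of the condition.

We first realize a cell vector by a Morse function. We then make that function a small perturbation of $E$, and finally return to (1.2). The first step follows Mazur [17] and Wall [27].

We use the relative $s$-cobordism theorem [14, Essay III], [18]. It states that a compact connected smooth cobordism of dimension at least six is a product, extending a given product structure on its side boundary, if both ends include as homotopy equivalences and one of these is simple.

PROPOSITION 5.1. *Let $W$ be a compact connected smooth $k$-manifold with corners, with bottom $W_-$, top $W_+$, and side $W_0$. Let $H:W\to[-\epsilon,\epsilon]$ be a Morse function with $H^{-1}(\pm\epsilon)=W_\pm$ whose restriction to $W_0$ is a submersion. Suppose that its critical points are interior and have index at most $k-3$.*

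*If $(c_0,\dots,c_q)$ is a cell vector of $(W,W_-)$ and $k\ge\max\{6,2q+3\}$, then some Morse function $G:W\to[-\epsilon,\epsilon]$ equals $H$ near $\partial W$ and has index vector $c$.*

*Proof.* Let $\psi:\Gamma\to W$ be as in Definition 3.1, and order the cells by dimension. We build a submanifold $V\subset W$, starting from a collar of $W_-$ and adding one $j$-handle for each $j$-cell. Along the way we deform $\psi$ so that it maps the subcomplex treated so far to $V$ by a simple equivalence.

Let $V_+$ be the top of the current $V$, and let $V'$ be the closure of $W\setminus V$. The points of $V$ that do not reach $V_+$ under the upward flow of its handle decomposition form a closed set $\Sigma$. It is a finite union of manifolds of dimension at most $q$. The flow deforms $(W\setminus\Sigma,V\setminus\Sigma)$ onto $(V',V_+)$.

The next cell gives a map of a $j$-disk into $W$ with boundary in $V$. Since $2q<k$, general position moves this map of pairs off $\Sigma$. The flow then moves it into $(V',V_+)$. General position next makes it an embedded disk that meets $\partial V'$ transversally, exactly along its boundary, in the interior of $V_+$. A tubular neighborhood of the disk is a $j$-handle, which we add to $V$. The attaching maps of the cell and the handle correspond up to homotopy, so the inductive property is preserved.

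When all cells have been treated, $V\subset W$ is a simple equivalence. Since $\Sigma$ has codimension at least three, $V_+$ and $V'$ are connected and have the same fundamental group as $W$. So does $W_+$, because $-H$ builds $W$ from $W_+$ by handles of index at least three.

Excision in universal covers shows that $V_+\subset V'$ is a homotopy equivalence. Its torsion equals that of $V\subset W$, which is zero. Poincaré–Lefschetz duality with group ring coefficients shows that $W_+\subset V'$ is also a homotopy equivalence. By the $s$-cobordism theorem, $V'$ is a product.

Thus $W$ has a handle decomposition on $W_-$ with exactly the prescribed handles and with the original product structure on its side. The associated Morse function can be made equal to $H$ near $\partial W$ by uniqueness of collars. □

PROPOSITION 5.2. *Let $(c_0,\dots,c_q)$ be a cell vector of $(N,D)$, and let $k=n+l\ge\max\{6,n+3,2q+3\}$. There are $C^1$ functions $\phi$ on $\Re^k$, arbitrarily small in the $C^1$ norm, such that the critical points of $E+\phi$ in $Y\times\Re^l$ are nondegenerate and have index vector $c$. Both $E$ and $\phi$ are $C^2$ near these points. Each point can be placed arbitrarily close to a prescribed point of $Z\times\{0\}$.*

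*Proof. Step* 1. *A manifold carrying the descent pair.* Work in a small compact neighborhood of $Z\times\{0\}$, and let $r\ge0$ be a $C^1$ subanalytic function with this zero set. Near this set and off it,

$$\begin{cases}\nabla r\text{ and }\nabla E\text{ are linearly independent}&\text{where }E=0,\\ \nabla r\text{ is not a nonnegative multiple of }\nabla E&\text{where }E<0.\end{cases}\tag{5.1}$$

This is Milnor's argument [19]. If (5.1) failed, curve selection would give an arc of violations leaving $Z\times\{0\}$. Along its initial part, $r$ has positive derivative, while $E$ either vanishes or has negative derivative. Since $\nabla E\ne0$, both cases are impossible.

Given $\alpha>0$, choose $\rho$ so small that $\|\nabla E\|\le\alpha$ on $\{r\le3\rho\}$ and (5.1) holds where $0<r\le3\rho$. Let $\theta$, with values in $[0,1]$, be a smooth function of $r$ that equals one for $r\le2\rho$ and zero for $r\ge3\rho$. Choose a small $\epsilon$ such that $\epsilon(1+\max\|\nabla\theta\|)\le\alpha$ and

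$$\nabla r,\ \nabla E\ \text{ are independent on }\{\rho\le r\le3\rho,\ |E|\le4\epsilon\}.\tag{5.2}$$

Put $W=\{r\le\rho,\ |E|\le\epsilon\}$ and $W_-=W\cap\{E=-\epsilon\}$. If $(N_E,D_E)$ is the descent pair of $E$, then $N_E=W\cup D_E$ and $W\cap D_E=W_-$.

By (5.1) and a partition of unity, some smooth vector field near $D_E$ increases $E$ and decreases $r$. Its flow retracts $D_E$ onto $W_-$. Hence $(W,W_-)$ is equivalent to $(N_E,D_E)$, and by Proposition 3.6 to $(N,D)$. In particular, $W\simeq Z$ is connected.

*Step* 2. *Inserting the Morse function.* Approximate $r$ in $C^1$ by a smooth function $\tilde r$, and $e$ by a smooth Morse function $\tilde e$. Put $H=\tilde e(y)+\frac12\|w\|^2$. Its critical points have index at most $n\le k-3$.

The boundary hypersurfaces of $W$ are regular and meet transversally. Therefore $\tilde W=\{\tilde r\le\rho,\ |H|\le\epsilon\}$ is homeomorphic to $W$, with corresponding boundary pieces. Proposition 5.1 gives a function $G$ on $\tilde W$.

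The interior of $\tilde W$ is connected and contains $Z\times\{0\}$. After composing $G$ with a diffeomorphism supported in that interior, we may assume that its critical points are near the prescribed points and lie where $E$ is $C^2$.

Let $W^*=\{r<2\rho,\ |E|<2\epsilon\}$. Fix a cutoff $\chi$ supported in $W^*$ and equal to one near $W$. Define $F=G$ on $\tilde W$ and $F=E+\chi(H-E)$ elsewhere. If the approximations are close enough, $F$ is $C^1$ and has only the critical points of $G$. Also $|F|<2\epsilon$ on $W^*$, and $F=E$ outside a compact subset of $W^*$.

*Step* 3. *Making the perturbation small.* For small $\beta>0$, choose a smooth function $\lambda$ with $0<\lambda'\le3$ such that

$$\lambda(t)=\beta t\ \text{ for }|t|\le2\epsilon,\qquad\lambda(t)=t\ \text{ for }|t|\ge4\epsilon.$$

Define $\phi$ by $E+\phi=(1-\theta)F+\theta\lambda(F)$, and extend it by zero.

On $\{r\le2\rho\}$ we have $E+\phi=\lambda(F)$, which has the same critical points and indices as $F$. On $\{2\rho\le r\le3\rho\}$, the function equals $E$ where $|E|>4\epsilon$. Elsewhere in this shell its gradient is a positive multiple of $\nabla E$ plus a multiple of $\nabla r$. By (5.2), there are no new critical points.

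Finally, $|\phi|\le4\epsilon\le4\alpha$. On $W^*$ we have $\|\nabla\phi\|\le\alpha+\beta\sup_{W^*}\|\nabla F\|$. Off $W^*$ we have

$$\|\nabla\phi\|\le2\alpha+4\epsilon\|\nabla\theta\|\le6\alpha.$$

Since $\beta$ is chosen after $F$ and $\alpha$ is arbitrary, the proof is complete. □

THEOREM 5.3. *Let $Z$ be a compact component of the KKT set of a tame program, with the CPLD holding on $Z$. Let $(c_0,\dots,c_q)$ be a cell vector of $(N,D)$, and let $k\ge\max\{6,n+3,2q+3\}$. For every $\alpha>0$ there is a polynomial $\bar f$ with $\|\bar f\|_{\Omega_k}\le\alpha$ such that the KKT points of (1.2) in $\Omega_k$ are nondegenerate and have index vector $c$. Each can be placed within distance $\alpha$ of a prescribed point of $Z\times\{0\}$.*

*Proof.* Take $\phi$ from Proposition 5.2. Approximate it by a polynomial, in $C^1$ on a large ball and in $C^2$ near the critical points. This preserves the number and indices of the critical points in a fixed compact neighborhood of $Z\times\{0\}$. Call the polynomial $\phi$ again.

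In the variables (3.1), put $\zeta=(y,w)$ and $\bar f=\phi(\zeta)$. The objective of (1.2) is

$$\Phi(x,y)+\tfrac12\|w\|^2+\phi(\zeta).$$

When $\phi$ is small, all its KKT points in $\Omega_k$ are close to the unperturbed ones. By Proposition 2.2 they are exactly the points with $x=P(y)$ and $\nabla(E+\phi)(\zeta)=0$.

Nondegeneracy and index are invariant under linear changes of variables, so we check them in $(x,\zeta)$. After subtracting $a^Tx+b^T\zeta$ from the objective, the KKT conditions near one of these points become

$$x=P(y+a/\gamma),\qquad(\gamma(y-x),w)+\nabla\phi(\zeta)=b.$$

Here $P$ is $C^1$. Its Jacobian $R=I-\nabla^2e/\gamma$ is symmetric, and it is positive semidefinite by monotonicity. The matrix $M=\nabla^2(E+\phi)$ is nonsingular. The linearized system is

$$\Delta x=R(\Delta y+a/\gamma),\qquad M\Delta\zeta=\hat b,\qquad\text{where }\hat b=b+(Ra,0).$$

It is uniquely solvable, so the implicit function theorem gives nondegeneracy. The quadratic form of the Jacobian in Definition 4.1 is

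$$a^T\Delta x+b^T\Delta\zeta=\hat b^TM^{-1}\hat b+a^TRa/\gamma.$$

Since $(a,b)\mapsto(a,\hat b)$ is invertible, its index equals that of $M$. □

Say that $Z$ *splits with index vector $c$* if, for some $k$, there are tame functions $\bar f$ with arbitrarily small $\|\bar f\|_{\Omega_k}$ for which the KKT points of (1.2) in $\Omega_k$ are nondegenerate and have index vector $c$. Theorems 4.3 and 5.3 give our main result.

THEOREM 5.4. *A compact component of the KKT set of a tame program, on which the CPLD holds, splits with index vector $c$ if and only if $c$ is a cell vector of its descent pair. If the MFCQ holds on the component, allowing $C^1$-small tame perturbations of the constraints produces no further index vectors.*

## 6. Stable KKT sets.

We keep the assumptions of Theorem 5.4.

DEFINITION 6.1. *A closed set $Z_0\subset Z$ is* completely stable *if the following holds for every $k\ge0$. For each neighborhood of $Z_0\times\{0\}$ there is $\alpha>0$ such that (1.2) has a KKT point in that neighborhood whenever $\bar f$ is $C^1$ and $\|\bar f\|_{\Omega_k}\le\alpha$.*

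THEOREM 6.2. *The set $Z_0$ is completely stable if and only if $Z_0=Z$ and the inclusion $D\subset N$ is not a simple homotopy equivalence. In particular, a point of $Z$ is completely stable if and only if it is an isolated KKT point and its descent set is not contractible.*

*Proof.* Suppose that $Z_0\ne Z$. Take any cell vector, for example from a triangulation. Theorem 5.3 places all the perturbed KKT points near a point of $Z\setminus Z_0$, so $Z_0$ is not completely stable.

The inclusion $D\subset N$ is a simple equivalence exactly when $0$ is a cell vector. In that case Theorem 5.3 removes all KKT points from $\Omega_k$.

Conversely, suppose that $Z$ is not completely stable. The KKT points in $\Omega_k$ of small perturbations lie close to $Z\times\{0\}$. Hence, for some $k$, arbitrarily small perturbations leave no KKT point in $\Omega_k$. By Proposition 2.1(ii), these may be replaced by polynomials. Theorem 4.3 shows that $0$ is a cell vector.

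When $Z$ is a point, $N$ is contractible. Then $D\subset N$ is a simple equivalence exactly when $D$ is contractible. □

PROPOSITION 6.3. (i) *If $Z$ consists of local minimizers, it splits into a single nondegenerate KKT point if and only if it is contractible.*

(ii) *Suppose that $Z$ is simply connected and that $D$ is simply connected or empty. Let $b_j$ be the rank of $H_j(N,D;\mathbb Z)$, and let $t_j$ be the least number of generators of its torsion subgroup. Then $Z$ splits with index vector $c$ if and only if*

$$c_j=b_j+s_j+s_{j-1}\quad\text{for all }j\ge0,$$

*with integers $s_j\ge t_j$, only finitely many nonzero, and $s_{-1}=0$. The least possible number of KKT points in a splitting is $\sum_j(b_j+2t_j)$.*

*Proof.* In (i), $D$ is empty, and $N$ is simply equivalent to $Z$ by Proposition 3.5(ii). A complex with one cell is a point, and an equivalence with a point is simple.

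In (ii), necessity follows by taking $s_j$ to be the rank of the cellular boundary map from dimension $j+1$. The standard construction of a minimal cell structure realizes $s_j=t_j$; see [11, Proposition 4C.1], where for a pair one starts the induction from $D$. The resulting equivalence is simple because $N$ is simply connected. Elementary expansions then increase any $s_j$ by one. □

In the contractible case of (i), the perturbed program has one KKT point in $\Omega_k$. By [23, Theorem 2.7], every approximate KKT point sequence of that program which stays in $\Omega_k$ converges to it.

We finally show that Theorem 5.4 cannot be simplified even for quadratic programs. The quadratic form below comes from Motzkin and Straus [20].

THEOREM 6.4. *Let $K$ be a finite connected simplicial complex and $K_0$ a subcomplex. There is a quadratic program satisfying the MFCQ and the CRCQ with a compact KKT component whose descent pair is equivalent to $(K,K_0)$.*

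*Proof.* After barycentric subdivision, pairwise adjacent vertices of $K$ span a simplex, and $K_0$ contains every simplex of $K$ whose vertices lie in $K_0$. Place $K$ in the standard simplex $\Delta\subset\Re^n$, where $n$ is its number of vertices. Let

$$Q(x)=\sum_{i<j,\ \{i,j\}\notin K}x_ix_j,\qquad\ell(x)=\sum_{i\notin K_0}x_i.$$

On $\Delta$ we have $K=\{Q=0\}$ and $K_0=\{Q=\ell=0\}$. Consider

$$\min\{f(x,t)=Q(x)+t\ell(x)-t^2\mid x\in\Delta,\ 0\le t\le1\}.\tag{6.1}$$

Its active constraint gradients are linearly independent, and every point of $Z=K\times\{0\}$ is a KKT point.

We need the following claim. *Let $x$ be a KKT point of $Q+t\ell$ on $\Delta$, with $t\ge0$ and $2Q(x)+t\ell(x)<1/n$. If $t=0$ or $\ell(x)<1/n$, then $Q(x)+t\ell(x)=0$.*

Indeed, the partial derivatives of $Q+t\ell$ have a common value $\mu$ on the support of $x$, and averaging gives $\mu=2Q(x)+t\ell(x)$. Choose $j$ with $x_j\ge1/n$. An index $i\ne j$ in the support that is not adjacent to $j$ would give $\partial_iQ\ge1/n>\mu$. Hence $\partial_jQ=0$. Also $t\,\partial_j\ell=0$, because $j\notin K_0$ implies $\ell(x)\ge1/n$. Thus $\mu=0$, which proves the claim.

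A KKT point of (6.1) near $Z$ with $t>0$ would satisfy $\ell(x)=2t$, contrary to the claim. One with $t=0$ lies in $Z$, by the claim. So $Z$ is a component of the KKT set.

Use the gauge $r=t$. On $\Delta\times[0,\rho]$, a KKT point with $f<0$ must have $t=\rho$, since both $t=0$ and $\ell=2t$ give $f\ge0$. Then $Q+\rho\ell<\rho^2$, and for small $\rho$ the claim gives $x\in K_0$. These points form the sublevel set $\{f\le-\rho^2\}$. By Propositions 3.2 and 3.3, the inclusion $K_0\times\{\rho\}\subset D$ is simple.

The set $K'=(K\times\{0\})\cup(K_0\times[0,\rho])$ collapses to $Z$, so $K'\subset N$ is simple by Proposition 3.5(ii). Thus $(N,D)$ is equivalent to $(K',K_0\times\{\rho\})$. Projection to $x$ is an equivalence from this pair to $(K,K_0)$. □

*Remark.* The Whitehead group of $\mathbb Z/5$ is nonzero. Consequently there is a finite connected pair in which $K_0\subset K$ is a homotopy equivalence but is not simple [5, 18]. For the corresponding quadratic program, $D$ is a deformation retract of $N$. All relative homology groups vanish, so the Morse inequalities permit every KKT point near $Z$ to disappear. Nevertheless, Theorem 4.3 shows that a KKT point survives every sufficiently $C^1$-small tame perturbation of the objective and the constraints, with or without auxiliary variables.

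Some auxiliary variables are needed in Theorem 5.3, since for $k=0$ no index can exceed $n$. We leave open which cell vectors are realized with $k=0$, and which are realized by perturbations that are small in the $C^2$ norm.

## REFERENCES

[1] R. Andreani, J. M. Martínez, and M. L. Schuverdt, *On the relation between constant positive linear dependence condition and quasinormality constraint qualification*, J. Optim. Theory Appl., 125 (2005), pp. 473–485.

[2] M. Benko and R. T. Rockafellar, *Primal-dual stability in local optimality*, arXiv:2401.00601, 2024.

[3] M. Bestvina and N. Brady, *Morse theory and finiteness properties of groups*, Invent. Math., 129 (1997), pp. 445–470.

[4] T. A. Chapman, *Cell-like mappings of Hilbert cube manifolds: Applications to simple homotopy theory*, Bull. Amer. Math. Soc., 79 (1973), pp. 1286–1291.

[5] M. M. Cohen, *A Course in Simple-Homotopy Theory*, Springer-Verlag, New York, 1973.

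[6] O. Cornea, *Cone-decompositions and degenerate critical points*, Proc. London Math. Soc., 77 (1998), pp. 437–461.

[7] M. Coste, *An Introduction to O-minimal Geometry*, Istituti Editoriali e Poligrafici Internazionali, Pisa, 2000.

[8] E. N. Dancer, *Degenerate critical points, homotopy indices and Morse inequalities*, J. Reine Angew. Math., 350 (1984), pp. 1–22.

[9] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[10] M. S. Gowda and J. S. Pang, *Stability analysis of variational inequalities and nonlinear complementarity problems, via the mixed linear complementarity problem and degree theory*, Math. Oper. Res., 19 (1994), pp. 831–879.

[11] A. Hatcher, *Algebraic Topology*, Cambridge University Press, Cambridge, 2002.

[12] H. Th. Jongen, P. Jonker, and F. Twilt, *Nonlinear Optimization in Finite Dimensions*, Kluwer, Dordrecht, 2000.

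[13] H. King, *The number of critical points in Morse approximations*, Compositio Math., 34 (1977), pp. 285–288.

[14] R. C. Kirby and L. C. Siebenmann, *Foundational Essays on Topological Manifolds, Smoothings, and Triangulations*, Princeton University Press, Princeton, NJ, 1977.

[15] M. Kojima, *Strongly stable stationary solutions in nonlinear programs*, in Analysis and Computation of Fixed Points, S. M. Robinson, ed., Academic Press, New York, 1980, pp. 93–138.

[16] A. Marino and G. Prodi, *Metodi perturbativi nella teoria di Morse*, Boll. Un. Mat. Ital., 11 (1975), suppl., pp. 1–32.

[17] B. Mazur, *Differential topology from the point of view of simple homotopy theory*, Publ. Math. Inst. Hautes Études Sci., 15 (1963), pp. 5–93.

[18] J. Milnor, *Whitehead torsion*, Bull. Amer. Math. Soc., 72 (1966), pp. 358–426.

[19] J. Milnor, *Singular Points of Complex Hypersurfaces*, Princeton University Press, Princeton, NJ, 1968.

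[20] T. S. Motzkin and E. G. Straus, *Maxima for graphs and a new proof of a theorem of Turán*, Canad. J. Math., 17 (1965), pp. 533–540.

[21] B. O'Neill, *Essential sets and fixed points*, Amer. J. Math., 75 (1953), pp. 497–509.

[22] R. A. Poliquin and R. T. Rockafellar, *Prox-regular functions in variational analysis*, Trans. Amer. Math. Soc., 348 (1996), pp. 1805–1838.

[23] L. Qi and Z. Wei, *On the constant positive linear dependence condition and its application to SQP methods*, SIAM J. Optim., 10 (2000), pp. 963–981.

[24] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), pp. 43–62.

[25] S. Smale, *On the structure of manifolds*, Amer. J. Math., 84 (1962), pp. 387–399.

[26] V. A. Vassiliev, *A few problems on monodromy and discriminants*, arXiv:1504.01997, 2015.

[27] C. T. C. Wall, *Classification problems in differential topology IV: Thickenings*, Topology, 5 (1966), pp. 73–94.
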